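# Broyden's Hypergradients Converge at the Accelerated Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao et al. (2023) compute hypergradients for PDE constrained optimization with $m$ steps of Broyden's method. Their error bound contains the factor $(1-\frac1{m\kappa})^{m^2/2}\approx e^{-m/(2\kappa)}$, where $\kappa$ is the inner condition number. We replace it by $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{\lfloor m/2\rfloor}\le 2e^{-(m-1)/\sqrt\kappa}$, in every dimension and without line search. For Broyden's second update this follows from a stronger fact: on every instance, $2n$ steps give a residual no larger than $n$ steps of the best Krylov method. For the first update, which Hao et al. use, the best iterate attains the same rate if the initial matrix is small enough. We also prove a global bound for the first update in terms of products of eigenvalues, which gives the rate $e^{-\Omega(m^2)}$ under exponential spectral decay. All these exponents have the optimal order among Krylov methods.

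## 1 Introduction

In PDE constrained optimization, one selects a control so that the solution of a differential equation minimizes a cost. The BPN framework of Hao et al. (2023) treats this as a bi-level problem. A physics-informed neural network solves the equation in the inner loop, and the outer loop follows the hypergradient. Each hypergradient requires a linear solve with the Hessian of the training loss, which BPN performs by the method of Broyden (1965).

The main theorem of Hao et al. bounds the hypergradient error by an inner-loop term plus
$$M\kappa\Big(1-\frac1{m\kappa}\Big)^{m^2/2}. \tag{1}$$
By Bernoulli's inequality the last factor is at least $(1-1/\kappa)^{m/2}$. So (1) is a linear rate, and it asks for order $\kappa\log(1/\varepsilon)$ steps. Its proof also borrows a result about greedy quasi-Newton updates that does not apply to Broyden's method.

The existing theory of Broyden's method says little in the relevant regime, where $m$ is far smaller than the number $d$ of network weights. Finite termination takes up to $2d$ steps, and the explicit superlinear rates require an initial matrix that is accurate in Frobenius norm.

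This paper makes three contributions.

- We show that Broyden's second method needs at most twice as many steps as the best Krylov method, on every instance. Hence $1+\sqrt\kappa\log(2/\varepsilon)$ steps suffice. To our knowledge, no accelerated rate was known for either of Broyden's two original methods.
- For the first method we prove a global bound by geometric means of eigenvalues. We also prove the accelerated rate for small initial matrices.
- We show that the factor two cannot be removed and that the exponents have optimal order. We also show that (1) fails for the initialization used in BPN, so some change to that iteration is necessary.

## 2 Related Work

**Hypergradient approximation.** Splitting the error into an inner-loop part and a linear-solver part follows Grazzi et al. (2020) and Ji et al. (2021). With conjugate gradients (CG), the solver part decays at the Chebyshev rate, which no Krylov method improves in the worst case. Our bound brings Broyden's method within a factor two of that iteration count. Among quasi-Newton estimators, SHINE (Ramzi et al., 2022) has asymptotic guarantees, and the bounds for qNBO (Fang et al., 2025) grow with $d$.

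**Broyden's method.** Gay (1979) proved termination in $2d$ steps on linear systems. O'Leary (1995) explained this by showing that the residuals lie in nested subspaces. The relations between successive steps in Appendix A.2 are the algebra behind those proofs. We use them to factor the error through an arbitrary residual polynomial and to compare volumes.

The fact that each update multiplies an error matrix by an orthogonal projector is classical; see Moré and Trangenstein (1976) and Deuflhard et al. (1990) for linear systems. Griewank (1987) related the speed of convergence in Hilbert space to the singular values of the initial error. Lin et al. (2021) proved rates of the form $(C/\sqrt m)^m$ when the initial relative error has Frobenius norm at most $1/3$ (first update) or $1/2$ (second update). Bounds by products of singular values are known for GMRES (Moret, 1997).

**Other quasi-Newton updates.** Scieur (2019) proved Chebyshev-type rates for multisecant methods and SR1, and noted that the argument need not apply to other single-secant updates. The adjoint Broyden update can reproduce GMRES (Griewank et al., 2007). Updates along specially selected directions give $(1-\frac1{d\kappa})^{m^2/2}$ (Rodomanov and Nesterov, 2021), or $e^{-\Omega(m^2/d)}$ after $\tilde O(d+\kappa)$ steps (Kumada et al., 2026). These last rates depend on the dimension.

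## 3 Methodology

### 3.1 Preliminaries

The bi-level problem is
$$\min_\theta\ \mathcal J(w^*,\theta)\quad\text{s.t.}\quad w^*=\arg\min_{w\in\mathbb R^d}\mathcal E(w,\theta).$$
We fix $\theta$ and write $\nabla_1,\nabla_2$ for derivatives in $w,\theta$. Norms are Euclidean or spectral, and arithmetic is exact. The hypergradient is
$$\mathrm d_2\mathcal J=\nabla_2\mathcal J-(\nabla_{12}\mathcal E)^\top(\nabla_1^2\mathcal E)^{-1}\nabla_1\mathcal J\quad\text{at }(w^*,\theta).$$

Given an inner iterate $w_t$, put
$$A=\nabla_1^2\mathcal E(w_t,\theta),\quad b=\nabla_1\mathcal J(w_t,\theta),\quad \bar z=A^{-1}b,\quad g(z)=Az-b .$$
We assume $b\neq0$, since otherwise no solve is needed. An approximation $z$ of $\bar z$ gives the estimate
$$h(z)=\nabla_2\mathcal J(w_t,\theta)-\nabla_{12}\mathcal E(w_t,\theta)^\top z .$$

Let $\mathcal K_n=\operatorname{span}(b,Ab,\dots,A^{n-1}b)$, with $\mathcal K_0=\{0\}$. Let $\mathcal P_n$ be the set of polynomials $\phi$ of degree at most $n$ with $\phi(0)=1$. The best relative residual over $\mathcal K_n$, attained by MINRES, is
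$$R_n=\min_{z\in\mathcal K_n}\frac{\|g(z)\|}{\|b\|}=\min_{\phi\in\mathcal P_n}\frac{\|\phi(A)b\|}{\|b\|}.$$

### 3.2 Broyden Iterations and a Factorization of the Error

Start from $z_0=0$ and $B_0=\gamma I$ with $\gamma\ne0$, and iterate
$$s_k=-B_kg(z_k),\quad z_{k+1}=z_k+s_k,\quad y_k=As_k,\quad B_{k+1}=B_k+\frac{(s_k-B_ky_k)c_k^\top}{c_k^\top y_k}. \tag{2}$$
The **first** ("good") update takes $c_k=B_k^\top s_k$. The **second** ("bad") update takes $c_k=y_k$. Both cost one Hessian-vector product per step and have the same low-rank storage. BPN uses the first update with $\gamma=-1$.

Update $k$ is *well defined* if $c_k^\top y_k\ne0$. If $g(z_k)=0$, the method stops and all later iterates equal $z_k$. By induction, $z_k\in\mathcal K_k$ and the range of $B_k-\gamma I$ lies in $\mathcal K_{k+1}$.

Write $e_k=z_k-\bar z$ and $T_k=I-B_kA$. The accelerated rate comes from the following identity.

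**Proposition 1** (Proof in Appendix A.2). *Let $A$ be any invertible matrix, and suppose updates $0,\dots,m$ are well defined. If $1\le n\le m/2$, then*
$$e_{2n}=T_{2n-1}T_{2n-3}\cdots T_1\,\phi(A)e_0\qquad\text{for every }\phi\in\mathcal P_n .$$

The left side does not depend on $\phi$. We may therefore choose the best polynomial, although the algorithm never computes it.

## 4 Theoretical Analysis and Discussion

**Error analysis.** We work in the setting of Hao et al.

**Assumption 1.** For the given $\theta$ and constants $0<\mu<L$:

- $\mu I\preceq\nabla_1^2\mathcal E\preceq LI$ and $\|\nabla_{12}\mathcal E\|\le L$ for all $w$.
- As functions of $w$, $\nabla_1^2\mathcal E$ is $\rho$-Lipschitz, $\nabla_{12}\mathcal E$ is $\tau$-Lipschitz, and $\nabla_1\mathcal J,\nabla_2\mathcal J$ are $L$-Lipschitz.
- $\|w_t-w^*\|\le p_t\|w^*\|$ with $p_t<1$.

Hao et al. assume that the Hessian is invertible everywhere, and their proof uses $\|(\nabla_1^2\mathcal E)^{-1}\|\le1/\mu$. A continuous, everywhere invertible Hessian that is semidefinite at the minimizer is positive definite everywhere. So Assumption 1 asks no more than their proof does.

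Let $M\ge\|b\|$; the value $\|\nabla_1\mathcal J(w^*,\theta)\|+L\|w^*\|$ works for all $t$. Put
$$\kappa=\frac L\mu,\qquad \omega=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Gamma=L\Big(1+\kappa+\frac{\rho M}{\mu^2}\Big)+\frac{\tau M}{\mu}.$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$. Set $\sigma_j=\lambda_j/\mu-1$ for $j\le d$, and $\sigma_j=0$ for $j>d$.

**Theorem 1** (Proof in Appendices A.1–A.4). *Let Assumption 1 hold, let $m\ge1$, and put $n=\lfloor m/2\rfloor$. In each case below, the output $\hat z$ is well defined and*
$$\|h(\hat z)-\mathrm d_2\mathcal J\|\le\Gamma\,p_t\|w^*\|+M\kappa\,\varepsilon_m . \tag{3}$$

**(a)** *Use the second update with $0<\gamma<2/L$, and let $\hat z=z_m$. With $q=\|I-\gamma A\|<1$, one may take*
$$\varepsilon_m=q^{\,m-n}R_n\le 2\omega^{n}.$$
*Moreover, $\|g(z_m)\|\le q^{\,m-n}R_n\|b\|$.*

**(b)** *Use the first update with $\gamma=1/\mu$, and let $\hat z=z_m$. One may take*
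$$\varepsilon_m=2\prod_{j=1}^{n}(\sigma_1\sigma_2\cdots\sigma_j)^{2/j}.$$

**(c)** *There is $\gamma_0>0$, depending only on $\kappa$ and $m$, with the following property. Use the first update with $0<|\gamma|L\le\gamma_0$. Among those of $z_0,\dots,z_m$ that are defined, let $\hat z$ minimize $z^\top(g(z)-b)$. One may take $\varepsilon_m=2\omega^n$.*

**Comparison with the earlier bound.** The first term of (3) is that of Hao et al. In (a) with $\gamma=1/L$, we have $R_n\le q^n$ and $q\le1-1/\kappa$. So $\varepsilon_m$ is at most the square of the factor in (1), for every $m$ and $\kappa$. The main gain comes from
$$2\omega^{\lfloor m/2\rfloor}\le 2e^{-(m-1)/\sqrt\kappa},$$
which lowers the iteration count from order $\kappa\log(1/\varepsilon)$ to order $\sqrt\kappa\log(1/\varepsilon)$.

Part (a) also transfers every spectral bound for MINRES to Broyden's method. Its residual inequality does not use symmetry, so it holds with the GMRES residual whenever $\|I-\gamma A\|<1$.

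Part (c) allows negative $\gamma$. It therefore covers the BPN iteration itself, with $B_0=-I$, applied to the rescaled equation $|\gamma|g(z)=0$.

**Superlinear rates.** Part (b) is useful when $A$ is $\mu I$ plus a matrix with decaying eigenvalues.

**Corollary 1** (Proof in Appendix A.3). *In Theorem 1(b), let $m\ge2$ and $\alpha,\beta>0$.*

- *If $\sigma_j\le\kappa j^{-\alpha}$ for all $j$, then $\varepsilon_m\le2\big(\kappa(e^2/n)^\alpha\big)^{2n}=e^{-\alpha m\log m+O(m)}$.*
- *If $\sigma_j\le\kappa e^{-\beta(j-1)}$ for all $j$, then $\varepsilon_m\le2\kappa^{2n}e^{-\beta n(n-1)/2}=e^{-\beta m^2/8+O(m)}$.*

*The implied constants do not depend on $d$.*

For $\alpha>1/2$, and for every $\beta$, these rates are faster than $(C/\sqrt m)^m$. In general, the AM–GM inequality applied to (b) gives $\varepsilon_{2n}\le2(\sum_j\sigma_j^2)^n/n!$. This recovers the form $(C/\sqrt m)^m$ with no smallness condition.

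**Limited memory.** Suppose the method is restarted from $\hat z$ every $2\lceil\sqrt\kappa\rceil$ steps. Each cycle is a run of (2) on the residual equation. It multiplies the residual norm in (a), or the energy-norm error in (c), by at most $2e^{-2}$; for the latter see (12). Thus $O(\sqrt\kappa)$ stored vectors suffice for the accelerated rate. With restarts, $\gamma_0$ depends on $\kappa$ alone.

## 5 Sharpness and a Counterexample

**The factor two.** For small $\gamma$, both updates run a Krylov method at exactly half speed.

**Theorem 2** (Proof in Appendix A.4). *Fix $A\succ0$ and $b\ne0$. Let $r$ be the least index with $R_r=0$, and let $m\le2r$. For all sufficiently small $\gamma\ne0$, the iterate $z_m$ is defined. As $\gamma\to0$, it converges to iterate $\lfloor m/2\rfloor$ of CG for the first update, and of MINRES for the second.*

So the residual inequality in Theorem 1(a) becomes an equality in this limit, on every instance. In particular, the index $\lfloor m/2\rfloor$ cannot be raised in a bound that holds for all $0<\gamma<2/L$.

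**The exponents.** For $\Lambda>\mu$ put $\omega_\Lambda=\frac{\sqrt\Lambda-\sqrt\mu}{\sqrt\Lambda+\sqrt\mu}$. The next statement is the classical sharpness of the Chebyshev bound (Greenbaum, 1979), written for hypergradients.

**Proposition 2** (Proof in Appendix A.5). *Let $m\ge1$ and $\Lambda\in(\mu,L]$. There is a problem satisfying Assumption 1, with $d=m+1$, $w_t=w^*$, $\|b\|=M$ and $\lambda_1\le\Lambda$, such that*
$$\|h(z)-\mathrm d_2\mathcal J\|\ge M\omega_\Lambda^m\qquad\text{for all }z\in\mathcal K_m .$$

With $\Lambda=L$, this shows that the exponent in (a) and (c) is optimal up to a factor two.

For $\Lambda=\mu(1+\sigma)$ we have $\omega_\Lambda\ge\sigma/(4\kappa)$. The choices $\sigma=(\kappa-1)(m+1)^{-\alpha}$ and $\sigma=(\kappa-1)e^{-\beta m}$ satisfy the two hypotheses of Corollary 1. They give the lower bounds $Me^{-\alpha m\log m-O(m)}$ and $Me^{-\beta m^2-O(m)}$. So the first rate in Corollary 1 has the optimal leading term, and the second has the optimal order.

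**The initialization $B_0=-I$.** The first update needs some condition on $\gamma$.

**Proposition 3** (Proof in Appendix A.5). *Use the first update with $\gamma=-1$. There is a family of problems satisfying Assumption 1, with $d=2$, $\mu=1$, $L=7$, $w_t=w^*$ and $\|b\|\le3$, on which $\|h(z_3)-\mathrm d_2\mathcal J\|$ is unbounded. For one such problem, $z_3$ is undefined.*

## 6 Conclusions

With a suitable initial matrix, Broyden's hypergradients converge at the accelerated rate in every dimension, and superlinearly under spectral decay. The simplest way to obtain the accelerated guarantee in BPN is to use the second update with $B_0=I/L$.

These results do not make Broyden's method faster than CG; Proposition 2 rules that out in the worst case. They assume unit steps and exact arithmetic. The threshold $\gamma_0$ in (c) comes from compactness and is not explicit, so (c) is not a numerical recommendation. We leave open whether the first update is accelerated at $\gamma=1/L$.

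## Appendix A: Proof of Theorems

We use the standard scaled Chebyshev polynomial $\chi\in\mathcal P_n$ of the interval $[\mu,\Lambda]$. It satisfies
$$\max_{[\mu,\Lambda]}|\chi|=\frac{2\omega_\Lambda^n}{1+\omega_\Lambda^{2n}}, \tag{4}$$
and it attains this modulus with alternating signs at $n+1$ points, starting with a positive value at $\mu$. We write $\|u\|_A^2=u^\top Au$.

### A.1 Reduction to the Linear System

This is the standard decomposition. Let $\Delta=\|w_t-w^*\|$ and $D=\nabla_{12}\mathcal E(w_t,\theta)$. Let $A_*,b_*,D_*$ be the values of $A,b,D$ at $w^*$, and put $z_*=A_*^{-1}b_*$.

We have $\|\bar z\|\le M/\mu$ and $A_*(\bar z-z_*)=(A_*-A)\bar z+b-b_*$. Hence $\|\bar z-z_*\|\le(\rho M/\mu^2+\kappa)\Delta$. Also,
$$h(z)-\mathrm d_2\mathcal J=\big[\nabla_2\mathcal J(w_t,\theta)-\nabla_2\mathcal J(w^*,\theta)\big]-(D-D_*)^\top\bar z-D_*^\top(\bar z-z_*)-D^\top(z-\bar z).$$
Therefore $\|h(z)-\mathrm d_2\mathcal J\|\le\Gamma\Delta+L\|z-\bar z\|$. To prove (3), it suffices to show
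$$\|\hat z-\bar z\|\le\varepsilon_m\|b\|/\mu . \tag{5}$$

### A.2 Proof of Proposition 1 and Theorem 1(a)

**Relations between steps.** Suppose updates $0,\dots,m$ are well defined, so that $s_0,\dots,s_m\ne0$. Put $\psi_k^\top=c_k^\top A/(c_k^\top As_k)$. From (2),
$$e_{k+1}=T_ke_k,\qquad T_{k+1}=T_k(I-s_k\psi_k^\top),\qquad T_{k+1}s_k=0 . \tag{6}$$
Since $e_{k+1}=e_k+s_k$, we get $e_{k+2}=T_{k+1}e_k=e_{k+1}-(\psi_k^\top e_k)T_ks_k$. That is,
$$e_{k+2}=T_{k+1}e_k,\qquad s_{k+1}=-(\psi_k^\top e_k)\,T_ks_k . \tag{7}$$
Relations (6) and (7) need only updates $0,\dots,k$. For $k<m$ we have $s_{k+1}\ne0$, so $T_ks_k$ is a multiple of $s_{k+1}$.

Write $S(k,i)=\operatorname{span}(s_k,\dots,s_i)$, which is $\{0\}$ if $i<k$. By (6), $T_k-T_i=\sum_{l=k}^{i-1}T_ls_l\psi_l^\top$. Hence
$$T_ks_i\in T_is_i+S(k+1,i)\subseteq S(k+1,i+1)\qquad(k\le i<m). \tag{8}$$

**Proof of Proposition 1.** Since $s_0=\gamma b$ and $T_0=I-\gamma A$, the space $\mathcal K_n$ is spanned by $s_0,T_0s_0,\dots,T_0^{n-1}s_0$. By (8), $\mathcal K_n\subseteq S(0,n-1)$.

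By (8) and $T_{k+1}s_k=0$, the matrix $T_{k+1}$ maps $S(k,i)$ into $S(k+2,i+1)$. Applying $T_1,T_3,\dots,T_{2n-1}$ in turn gives
$$S(0,n-1)\to S(2,n)\to S(4,n+1)\to\dots\to S(2n,2n-1)=\{0\}.$$
So $\Theta=T_{2n-1}\cdots T_3T_1$ vanishes on $\mathcal K_n$. By (7), $\Theta e_0=e_{2n}$. Finally, $Ae_0=-b$, so $\phi(A)e_0-e_0\in\mathcal K_n$ for every $\phi\in\mathcal P_n$. ∎

**Proof of Theorem 1(a).** Put $E_k=AT_kA^{-1}=I-AB_k$. For $c_k=y_k$, (6) becomes
$$E_{k+1}=E_k\Big(I-\frac{y_ky_k^\top}{\|y_k\|^2}\Big).$$
Thus $\|E_k\|\le q<1$ and $B_k$ is invertible. It follows that $y_k\ne0$ whenever $g(z_k)\ne0$, so the method never breaks down.

If $e_m=0$ there is nothing to prove. Otherwise updates $0,\dots,m$ are well defined. For $n\ge1$, multiplying Proposition 1 by $A$ gives
$$g(z_{2n})=-E_{2n-1}\cdots E_3E_1\,\phi(A)b\qquad(\phi\in\mathcal P_n).$$
Hence $\|g(z_{2n})\|\le q^nR_n\|b\|$, which also holds for $n=0$. For odd $m$, the relation $g(z_{2n+1})=E_{2n}g(z_{2n})$ supplies one more factor $q$.

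Now (5) follows from $\|A^{-1}\|\le1/\mu$, and $R_n\le2\omega^n$ follows from (4). ∎

### A.3 Proof of Theorem 1(b) and Corollary 1

Put $\Sigma_j=\sigma_1\cdots\sigma_j$ and $P_k=I-s_ks_k^\top/\|s_k\|^2$.

**Step 1: the iteration is well defined.** Define
$$F_0=I-\mu A^{-1},\qquad F_{k+1}=F_kP_k,\qquad G_k=A(I-F_k).$$
The $j$-th largest singular value of $F_k$ is at most that of $F_0$, namely $\nu_j=1-\mu/\lambda_j<1$. So every $G_k$ is invertible. Moreover, $G_0=\mu I$ and
$$G_{k+1}=G_k+(y_k-G_ks_k)s_k^\top/\|s_k\|^2 .$$

Suppose $B_k=G_k^{-1}$ and $e_k\ne0$. Then $s_k\ne0$, and the matrix determinant lemma gives
$$\delta_k:=\frac{s_k^\top B_ky_k}{\|s_k\|^2}=\frac{\det G_{k+1}}{\det G_k}\neq0 .$$
So update $k$ is well defined, and $B_{k+1}=G_{k+1}^{-1}$ by the Sherman–Morrison formula. As before we may assume $e_m\neq0$, so that updates $0,\dots,m$ are well defined.

**Step 2: uniform bounds.** On a subspace of codimension $j-1$ we have $\|F_ku\|\le\nu_j\|u\|$, and hence $\|(I-F_k)u\|\ge(1-\nu_j)\|u\|$. So the $j$-th largest singular value of $(I-F_k)^{-1}$ is at most $1/(1-\nu_j)$. In particular,
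$$|\delta_0\cdots\delta_{k-1}|=\frac{|\det(I-F_k)|}{\det(I-F_0)}\ge1 .$$

A matrix multiplies $j$-dimensional volumes by at most the product of its $j$ largest singular values. We have $T_k=-(I-F_k)^{-1}F_k$ and $\nu_i/(1-\nu_i)=\sigma_i$. Therefore every $T_k$ multiplies $j$-dimensional volumes by at most $\Sigma_j$. For $j>d$ all such volumes vanish.

For the first update, $-\psi_k^\top e_k=1/\delta_k$, so (7) reads $s_{k+1}=T_ks_k/\delta_k$. The vectors $v_k=\delta_0\cdots\delta_{k-1}s_k$ then satisfy
$$v_0=b/\mu,\qquad v_{k+1}=T_kv_k,\qquad\|v_k\|\ge\|s_k\|>0\quad(k\le m).$$

**Step 3: two volume inequalities.** Let $V(k,j)$ be the volume of the parallelepiped spanned by the $j+1$ vectors $v_k,\dots,v_{k+j}$. By (8), $T_kv_i$ equals $v_{i+1}$ plus a combination of $v_{k+1},\dots,v_i$. This is a unit triangular change, so
$$\operatorname{vol}(T_kv_k,\dots,T_kv_{k+j-1})=V(k+1,j-1)\qquad(j\ge1,\ k+j\le m).$$
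It follows that
$$V(k,j)\le\|v_k\|\,V(k+1,j-1)\le\|v_k\|\,\Sigma_j\,V(k,j-1). \tag{9}$$

Next, $T_{k+1}=T_{k+1}P_k$ by (6). The vectors $P_kv_{k+1},\dots,P_kv_{k+j}$ span the volume $V(k,j)/\|v_k\|$. Applying $T_{k+1}$ to them gives
$$\|v_k\|\,V(k+2,j-1)\le\Sigma_j\,V(k,j)\qquad(j\ge1,\ k+j+1\le m). \tag{10}$$

Let $k+2i\le m$. Iterating (10), and then (9), we obtain
$$\prod_{l=0}^{i}\|v_{k+2l}\|\le\Sigma_1\cdots\Sigma_i\,V(k,i)\le\|v_k\|^{i+1}(\Sigma_1\cdots\Sigma_i)^2 . \tag{11}$$

**Step 4: from products to the last iterate.** Inequality (11) with $k=0$ and $i=n$ shows that $\Sigma_1,\dots,\Sigma_n>0$. For $0\le i\le n$ put
$$X_i=\log\frac{\|v_{2n}\|}{\|v_{2n-2i}\|},\qquad Y_i=2\sum_{j=1}^i\frac{\log\Sigma_j}{j}.$$
Then $X_0=Y_0=0$. Taking $k=2n-2i$ in (11) gives
$$iX_i\le\sum_{l=0}^{i-1}X_l+2\sum_{j=1}^i\log\Sigma_j .$$
The $Y_i$ satisfy this relation with equality, because the term with index $j$ occurs in exactly $i-j$ of $Y_0,\dots,Y_{i-1}$. By induction $X_n\le Y_n$, so
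$$\|s_{2n}\|\le\|v_{2n}\|\le\frac{\|b\|}\mu\prod_{j=1}^n\Sigma_j^{2/j}.$$
Finally, $e_{2n}=-(I-F_{2n})s_{2n}$ and $e_{2n+1}=F_{2n}s_{2n}$. Both have norm at most $2\|s_{2n}\|$, which proves (5). ∎

**Proof of Corollary 1.** In the first case, $j!\ge(j/e)^j$ gives $\Sigma_j^{1/j}\le\kappa(e/j)^\alpha$. Multiply the squares and use $n!\ge(n/e)^n$. In the second case, multiply the inequalities $\Sigma_j^{2/j}\le\kappa^2e^{-\beta(j-1)}$. ∎

### A.4 Proof of Theorem 2 and Theorem 1(c)

We prove a version of Theorem 2 in which the data may vary. Fix $d$ and one of the two updates. Consider a sequence of runs with $A\succ0$, $\gamma\ne0$ and
$$(A,b,\gamma)\to(A_\infty,b_\infty,0),\qquad A_\infty\succ0,\quad b_\infty\ne0 .$$
Limits and the symbols $o,O$ refer to this sequence.

Let $\langle u,v\rangle_*$ be $u^\top A_\infty v$ for the first update and $u^\top A_\infty^2v$ for the second. Let $\mathcal K_j^\infty$ be the Krylov spaces of the limit data, and let $Q_j$ be the $*$-orthogonal projector with kernel $\mathcal K_j^\infty$. Then $f_j=-Q_jA_\infty^{-1}b_\infty$ is the error of the $j$-th CG or MINRES iterate, respectively. Let $r$ be the least index with $f_r=0$.

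**Lemma 1.** *For $k\le2r$, the iterate $z_k$ is eventually defined, and $e_k\to f_{\lfloor k/2\rfloor}$.*

*Proof.* We show the following by induction on $j\le r$.

> Eventually $z_{2j}$ and $B_{2j}$ are defined, and $e_{2j}\to f_j$. Each run has a subspace $\mathcal V\ni e_{2j}$, invariant under $N=I-T_{2j}$, such that uniformly over unit vectors $u\in\mathcal V$,
> $$u=Q_ju+o(1),\qquad\gamma^{-1}Nu=Q_jA_\infty u+o(1).$$

For $j=0$ take $\mathcal V=\mathbb R^d$. Assume the statement for some $j<r$. In particular, $N$ has norm $O(|\gamma|)$ on $\mathcal V$.

*The new direction.* Put $\pi=Q_jA_\infty f_j\in\mathcal K^\infty_{j+1}$. We have $\langle f_j,\pi\rangle_*=\langle f_j,A_\infty f_j\rangle_*>0$. So $\pi\ne0$ and $\mathcal K^\infty_{j+1}=\mathcal K^\infty_j\oplus\operatorname{span}(\pi)$. Consequently
$$Q_{j+1}u=u-\pi\,\frac{\langle\pi,u\rangle_*}{\langle\pi,\pi\rangle_*}\quad\text{on }\operatorname{range}Q_j,\qquad\text{and}\qquad f_{j+1}\ne f_j .$$
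Since $s_{2j}=-Ne_{2j}$, the vector $a=-s_{2j}/\gamma$ lies in $\mathcal V$ and tends to $\pi$. Hence $e_{2j+1}\to f_j$.

*Update $2j$.* The projector $\Omega=I-s_{2j}\psi_{2j}^\top$ is given by
$$\Omega u=u-a\,\frac{a^\top Nu}{a^\top Na}\ \ \text{(first update)},\qquad \Omega u=u-a\,\frac{a^\top A^2u}{a^\top A^2a}\ \ \text{(second update)}.$$
We claim that it is eventually defined, and that $\Omega u=Q_{j+1}u+o(1)$ uniformly over unit $u\in\mathcal V$. For the second update this is immediate.

For the first update, $\gamma^{-1}a^\top Nu=\langle\eta,u\rangle_*+o(1)$, where $\eta=Q_j^\top\pi$. If the columns of $W$ form a basis of $\mathcal K_j^\infty$, then
$$Q_j^\top=I-A_\infty W(W^\top A_\infty W)^{-1}W^\top ,$$
with $Q_0=I$. Thus $\eta$ lies in $\mathcal K^\infty_{j+1}$ and is Euclidean-orthogonal to $\mathcal K^\infty_j$. It is nonzero, since $\eta^\top\pi=\|\pi\|^2$. So $\eta\in\zeta\pi+\mathcal K^\infty_j$ for some $\zeta\ne0$, and $\langle\eta,u\rangle_*=\zeta\langle\pi,u\rangle_*$ on $\operatorname{range}Q_j$. This proves the claim.

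It follows that $T:=T_{2j+1}=(I-N)\Omega$ preserves $\mathcal V$ and equals $Q_{j+1}+o(1)$ there. By (7), $e_{2j+2}=Te_{2j}\to f_{j+1}$.

*Update $2j+1$.* We have $s_{2j+1}\to f_{j+1}-f_j\ne0$. By (7), $s_{2j+1}$ is eventually a nonzero multiple of $a'=a-Na\in\mathcal V$. Since $Ta=0$, we have $Ta'=-TNa=O(|\gamma|)$. The update reads $T_{2j+2}u=Tu-\ell(u)Ta'$, where
$$\ell(u)=\frac{a'^\top(I-T)u}{a'^\top(I-T)a'}\ \ \text{(first update)},\qquad \ell(u)=\frac{a'^\top A^2u}{a'^\top A^2a'}\ \ \text{(second update)}.$$
Both denominators have positive limits, so $B_{2j+2}$ is eventually defined.

*The new subspace.* Put $\mathcal V'=T\mathcal V\subseteq\mathcal V$. It contains $e_{2j+2}$. It is invariant under $T_{2j+2}$, because $T_{2j+2}\mathcal V\subseteq T\mathcal V$.

A unit vector $u\in\mathcal V'$ has the form $u=(I-N)v$ with $v=\Omega v\in\mathcal V$. Then $v=u+O(|\gamma|)$ and $v=Q_{j+1}v+o(1)$. Hence $u=Q_{j+1}u+o(1)$. This gives $(I-T)u=o(1)$ and $\langle\pi,u\rangle_*=o(1)$, so $\ell(u)=o(1)$ for both updates.

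Also $u=Tv$, so $u-Tu=T(v-u)=TNv$. Therefore
$$\gamma^{-1}(I-T_{2j+2})u=T(\gamma^{-1}Nv)+\ell(u)\,\gamma^{-1}Ta'=Q_{j+1}Q_jA_\infty u+o(1).$$
Since $Q_{j+1}Q_j=Q_{j+1}$, and all estimates are uniform in $u$, the induction is complete. ∎

**Proof of Theorem 2.** Apply Lemma 1 with $A$ and $b$ fixed, along an arbitrary sequence $\gamma\to0$. ∎

**Proof of Theorem 1(c).** We have $z^\top(g(z)-b)=\|z-\bar z\|_A^2-\|\bar z\|_A^2$. So $\hat z$ has the least energy-norm error among the defined iterates. We claim that for a suitable $\gamma_0(\kappa,m)$,
$$\|\hat z-\bar z\|_A\le2\omega^n\|\bar z\|_A . \tag{12}$$
This implies (5), because $\|u\|\le\mu^{-1/2}\|u\|_A$ and $\|\bar z\|_A\le\mu^{-1/2}\|b\|$.

Replacing $(A,b,\gamma)$ by $(A/L,b/L,\gamma L)$ leaves the iterates unchanged, and scaling $b$ scales them. So we may assume that the spectrum of $A$ lies in $[1/\kappa,1]$ and that $\|\bar z\|_A=1$.

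We may also assume $d\le m+2$. To see this, let $U=\mathcal K_{m+1}+\operatorname{span}(\bar z)$, and let $A_U$ be the orthogonal compression of $A$ to $U$. Its spectrum lies in the same interval, it satisfies $A_U\bar z=b$, and it agrees with $A$ on $\mathcal K_m$. The computation of $z_0,\dots,z_m$ applies $A$ only to vectors of $\mathcal K_m$, and otherwise uses linear combinations and inner products in $U$. So the compressed problem has the same iterates, breakdowns and energy-norm errors.

If no $\gamma_0$ existed, (12) would fail along a sequence of such problems with $\gamma\to0$. By compactness, a subsequence has constant dimension and convergent data. Apply Lemma 1 with $k=2\min(n,r)\le m$. The optimality of CG and (4) give
$$\|e_k\|_A\to\|f_{\min(n,r)}\|_{A_\infty}\le\frac{2\omega^n}{1+\omega^{2n}}<2\omega^n .$$
So (12) eventually holds along the subsequence, a contradiction. ∎

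### A.5 Proof of Propositions 2 and 3

Both proofs use
$$\mathcal E(w,\theta)=\tfrac12w^\top Aw-L\theta^\top w,\qquad\mathcal J(w,\theta)=b^\top w,\qquad w_t=w^* .$$
If $\mu I\preceq A\preceq LI$, Assumption 1 holds with $\rho=\tau=p_t=0$, and $h(z)-\mathrm d_2\mathcal J=L(z-\bar z)$.

**Proof of Proposition 2.** Take $\chi\in\mathcal P_m$ as in (4), with maximum modulus $c\ge\omega_\Lambda^m$ and alternation points $\xi_0<\dots<\xi_m$. Let $\ell_i$ be the Lagrange basis polynomials for these points. The number $\ell_i(0)$ has sign $(-1)^i$, so $1=\chi(0)=c\sum_i|\ell_i(0)|$. Hence $u_i=(c|\ell_i(0)|)^{1/2}$ defines a unit vector $u$.

Let $A=\operatorname{diag}(\xi_i)$ and $b=MAu/\|Au\|$. For every $\phi\in\mathcal P_m$, interpolation and the Cauchy–Schwarz inequality give
$$c=c\,\phi(0)\le\sum_iu_i^2|\phi(\xi_i)|\le\|\phi(A)u\| .$$
Each $z\in\mathcal K_m$ satisfies $\bar z-z=\phi(A)\bar z$ for some such $\phi$, and $\bar z$ is a multiple of $u$. Thus $L\|z-\bar z\|\ge cL\|\bar z\|\ge cM$. ∎

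**Proof of Proposition 3.** Take $A=\operatorname{diag}(1,7)$ and $b=(\sqrt\xi,1)^\top$ with $4\le\xi\le5$. Let $\delta_k=s_k^\top B_ky_k/\|s_k\|^2$. By (7), $s_{k+1}=T_ks_k/\delta_k$ whenever update $k$ is well defined. We compute
$$s_0=-b,\qquad\delta_0=-\frac{b^\top Ab}{\|b\|^2},\qquad s_1=\frac{(I+A)s_0}{\delta_0},\qquad B_1=-I-\frac{s_1s_0^\top}{\|s_0\|^2}.$$
Therefore
$$\delta_1=\frac{b^\top A(I+A)b}{b^\top Ab}-\frac{b^\top A(I+A)^2b}{b^\top(I+A)^2b}=\frac{2\xi+56}{\xi+7}-\frac{\xi+112}{\xi+16}=\frac{\xi^2-31\xi+112}{(\xi+7)(\xi+16)} .$$
This vanishes at $\xi_*=(31-\sqrt{513})/2\in(4,5)$.

The matrix $T_0=I+A$ is invertible, so the kernel of $T_1$ is $\operatorname{span}(b)$. Since $b$ is not an eigenvector of $A$, neither $e_0$ nor $s_1$ lies in this kernel. Thus $e_2=T_1e_0\ne0$, and the method has not stopped. At $\xi=\xi_*$, update $1$ is undefined, and so is $z_3$.

As $\xi\to\xi_*$, the iterate $z_2$ stays bounded and $T_1s_1$ tends to a nonzero vector. Hence $\|s_2\|=\|T_1s_1\|/|\delta_1|\to\infty$, and $\|z_3-\bar z\|\to\infty$. ∎
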